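# The Time–Space Complexity of Differentiating Jointrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointree propagation is known to evaluate and differentiate an arithmetic circuit, using memory that grows with the whole jointree. We determine the cost of this differentiation when memory is limited, tables are read-only and outputs are write-only. For every binary jointree shape with $n$ clusters, every bound $d\ge 16$ on separator size, and every budget of $S\ge c(d\log n)^2$ exact real registers, we give a formula for the worst-case number of cluster accesses that is tight up to absolute constant factors. The upper bound holds for all tables, including those with zeros. The lower bound holds against all exact algorithms with analytic operations. We prove the same lower bound for randomized algorithms with $S\ge\log_2 n$ bits of memory that only approximate posterior marginals to within $1/(18n)$.

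## 1 Introduction

Park and Darwiche [14] proved that a jointree embeds an arithmetic circuit for the polynomial of a belief network [7], and that propagation computes the value and derivatives of this circuit. They also explained the Shenoy–Shafer and Hugin architectures as two ways of saving registers during differentiation. Both architectures still keep a table for every separator. Yet the value of the circuit can be computed in one pass while keeping only logarithmically many tables. This raises the question of what the derivatives cost with a comparable amount of memory.

We answer this question for every binary jointree shape. Specifically, we define a quantity $\Phi_S(T,d)$ from the subtree sizes of a shape $T$, a bound $d$ on the number of instantiations of a separator, and a memory budget $S$. For $d\ge16$ and $S\ge c(d\log n)^2$, where $c$ is an absolute constant, exact differentiation with $S$ real registers takes $\Theta(\Phi_S(T,d))$ cluster accesses in the worst case. For a path of $n$ clusters this is $\Theta(n+n\min\{d,\log_S n\})$, and for a complete binary tree it is $\Theta(n+n\log_S n)$. The linear cost of standard propagation is recovered at $S=n$.

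The optimality results we know of for this problem concern only schedules that store and recompute messages. Our lower bounds allow messages to be inverted, combined or encoded, and one of them applies to arbitrary randomized algorithms with bounded memory and approximate answers.

Sections 2 and 3 review the differential semantics and earlier work on saving memory. Section 4 states the tradeoff and some of its consequences. Section 5 presents the differentiation method that attains it, and Section 6 presents the networks that force it. Section 7 discusses what remains open. The proofs are collected in Appendix A.

## 2 Jointrees and their derivatives

The *network polynomial* $f$ of a belief network has one term for each instantiation of the network variables. That term is the product of the evidence indicators $\lambda_x$ and parameters $\theta_{x|\mathbf u}$ consistent with the instantiation. Under evidence $\mathbf e$, the value of $f$ is $Pr(\mathbf e)$. For an unobserved variable $X$, we have $\partial f/\partial\lambda_x=Pr(x,\mathbf e)$ [7].

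A *jointree* is a tree of variable sets, called *clusters*, in which each family lies in some cluster and the clusters containing any given variable are connected. Each conditional probability table (CPT) and each evidence table is assigned to a cluster that contains its variables. The *separator* of an edge is the intersection of its two clusters, and its *size* is its number of instantiations.

We consider rooted jointrees in which each cluster has at most two children.[^1] The underlying rooted tree $T$ is the *shape*, and it has $n\ge2$ nodes. We write $p(v)$ for the parent of $v$, $T_v$ for the set of clusters in the subtree of $v$, and $n_v=|T_v|$.

Let cluster $v$ have variables $\mathbf C_v$, let $\mathbf S_v$ be the separator above it, and let $\phi_v$ be the product of its tables. The inward and outward Shenoy–Shafer messages are

$$\alpha_v=\sum_{\mathbf C_v\setminus\mathbf S_v}\phi_v\prod_w\alpha_w,\qquad \beta_w=\sum_{\mathbf C_v\setminus\mathbf S_w}\phi_v\,\beta_v\prod_{w'\ne w}\alpha_{w'},$$

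where $w$ and $w'$ range over the children of $v$. At the root, the separator is empty and $\beta=1$.

We use the following result [14, Theorems 1–3]. The circuit embedded in the jointree computes $f$. The entries of $\alpha_v$ are the values of its addition nodes at $\mathbf S_v$, and the entries of $\beta_v$ are the derivatives of $f$ with respect to those nodes. Moreover, if a table $\psi$ over variables $\mathbf Y$ is assigned to $v$, then

$$\frac{\partial f}{\partial\psi(\mathbf y)}=\Big[\sum_{\mathbf C_v\setminus\mathbf Y}\beta_v\prod_w\alpha_w\prod_{\psi'\ne\psi}\psi'\Big](\mathbf y),\tag{1}$$

where $\psi'$ ranges over the tables of $v$.

To *differentiate* a jointree is to output all of its messages and all the derivatives (1). We let $\tau$ bound the number of operations in any one of these local computations at a cluster. If each cluster has a bounded number of tables, $\tau$ is linear in the largest cluster size. When separators have size at most $d$, a local computation needs $O(d)$ registers, since sums can be accumulated one term at a time.

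[^1]: Any jointree can be made binary by adding clusters [18]. This may enlarge separators, and our bounds then refer to the new tree.

## 3 Propagation with limited memory

An algorithm accesses its input through *visits*. A visit to a cluster makes the tables of that cluster readable until the next visit. Outputs may be emitted in any order, but each is emitted once and cannot be read back. We consider two kinds of memory.

An *$S$-register algorithm* is a deterministic algorithm with $S$ real registers and unlimited discrete memory. It may load a readable table entry, apply a real-analytic function with an open domain to its registers, branch on the sign of a register, or emit a register. It must halt on every input. Arithmetic, logarithms and exponentials are therefore all allowed.

A *$B$-bit algorithm* works on a fixed network, and its input is the evidence. Its computation is a sequence of *events*, each a visit or an emission, and its state between events is a string of $B$ bits. The next event may depend arbitrarily on the state, the number of past events, and a random string chosen in advance. So may the next state, which after a visit may also depend on the evidence at the visited cluster. This includes randomized random-access machines with $B$ bits of working memory.

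Earlier methods for saving memory fall into three groups. The first reorganizes the work inside clusters. Examples are the two schemes of [14], the hybrid architectures of [15], and those of Pasteris [16]. All of them retain a table per separator.

The second group recomputes what it does not store. Recursive conditioning does this by limiting its caches [6]. On a chain of bounded width, checkpointing takes $O(n+n\log_S n)$ time with $S$ stored messages, for $S$ at least polylogarithmic [9,4,3]. Binomial checkpointing is optimal among schedules that store and recompute [10].

The third group recovers messages by inversion. Khreich et al. [12] do this for hidden Markov models whose steps are invertible. Krylov et al. [13] use a related idea for neural networks, and store extra information when a layer loses rank. Inversion shows that bounds for checkpointing schedules need not hold for general algorithms.

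## 4 The cost of differentiating a jointree

We first define the quantity that governs the tradeoff.

**Definition 1** *For a shape $T$ and numbers $k\ge2$ and $d\ge1$, let $\gamma(a,b)=\min\{d,\log_k(a/b)\}$ and*

$$\Phi_k(T,d)=\sum_v\big(1+\gamma(n_v,1)\big)+\sum_{v\ne\mathrm{root}}n_v\,\gamma(n_{p(v)},n_v).$$

That is, walk from the root to a cluster and record the subtree sizes along the way, ending with $1$. The cluster pays one unit for each factor $k$ by which the size falls, but at most $d$ units for any single step. It also pays one initial unit. Hence $n\le\Phi_k\le n(1+\log_k n)$. Multiplying $d$ or $\log k$ by a constant changes $\Phi_k(T,d)$ by at most a constant factor. We use this last fact freely. All implied constants below are absolute.

Our first result is an upper bound.

**Theorem 1** *Let $k,d\ge2$ be integers. Every jointree of shape $T$ whose separators have size at most $d$ can be differentiated, for all CPTs and evidence, with $O(\Phi_k(T,d))$ visits and $O(d^2+dk\log n)$ registers. The method uses $O(\tau\,\Phi_k(T,d)+nd^4)$ exact arithmetic operations and zero tests.*

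No table is assumed to be positive or invertible. The next result shows that the number of visits cannot be improved, even if only one derivative per cluster is wanted.

**Theorem 2** *Let $d\ge16$ and $S\ge2$ be integers. For every shape $T$, there is a belief network with a jointree of shape $T$, separators of size at most $d$, clusters of size $O(d^2)$, and the following property. Each cluster $v$ has one free parameter and a designated evidence indicator $\lambda_{y_v}$. Every $S$-register algorithm that computes all $\partial f/\partial\lambda_{y_v}$ exactly, for all values of the free parameters, makes $\Omega(\Phi_S(T,d))$ visits on some input.*

**Corollary 1** *There is an absolute constant $c$ such that the following holds for every shape $T$, every $d\ge16$ and every $S\ge c(d\log_2 n)^2$. The optimal worst-case number of visits for differentiating, with $S$ registers, jointrees of shape $T$ whose separators have size at most $d$ is $\Theta(\Phi_S(T,d))$.*

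Theorem 2 relies on exact real inputs and outputs. The same bound holds when the inputs are bits and the answers are approximate.

**Theorem 3** *Let $d\ge16$ and $B\ge\max\{2,\log_2 n\}$ be integers. For every shape $T$, there is a fixed belief network with a jointree of shape $T$, separators of size at most $d$, clusters of size $O(d^2)$, and the following property. Each cluster $v$ has an observed binary variable $X_v$ and an unobserved binary variable $Y_v$. Suppose that for every evidence $\mathbf e$, with probability at least $2/3$, a $B$-bit algorithm outputs all $Pr(Y_v=1\mid\mathbf e)$ to within $1/(18n)$. Then it makes $\Omega(\Phi_B(T,d))$ visits in the worst case.*

### 4.1 Some special shapes

*Complete trees.* Here $2<n_{p(v)}/n_v\le3$ and $\sum_v n_v=\Theta(n\log n)$, so $\Phi_S=\Theta(n+n\log_S n)$ for every $d\ge2$. Already for bounded tables, computing the marginals in linear time requires $n^{\Omega(1)}$ registers, or $n^{\Omega(1)}$ bits. With polylogarithmic memory it requires $\Omega(n\log n/\log\log n)$ visits.

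*Paths.* Since $n_v\ln(n_{p(v)}/n_v)\le n_{p(v)}-n_v$, the second sum in Definition 1 is at most $2n$. The first sum gives

$$\Phi_S=\Theta(n+n\min\{d,\log_S n\}).$$

If the map from each inward message to the next is invertible, $O(n)$ visits and $O(d^2)$ registers suffice. The additional factor is thus the exact worst-case price of singular maps. It grows linearly with $d$ until it meets the cost of checkpointing.

*Trees made of few layers of paths.* Suppose that $T$ can be partitioned into downward paths so that every walk from the root meets at most $\sigma$ of them. By the same inequality, a path with top $u$ contributes at most $(d+2)n_u$ to the second sum. Hence $\Phi_S=O(d\sigma n)$ for every $S\ge2$.

## 5 Differentiating with few registers

We now describe the method behind Theorem 1, which we call Method C, following Methods A and B of [14]. It cuts the jointree into nested pieces. The same pieces will define the hard networks in Section 6.

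### Cutting a jointree into pieces

A piece is a connected set of clusters. Its *top* is its highest cluster, and its *holes* are the clusters outside it whose parents are inside it. There are three kinds of pieces:

- A *singleton* has one cluster and is not cut further.
- A *subtree* is a set $T_u$ with at least two clusters. Its *spine* consists of its clusters $v$ with $n_v\ge n_u/k$.
- A *run* is a set $T_u\setminus T_w$ with at least two clusters, where $w$ is a descendant of $u$. Its spine is the path from $u$ to $p(w)$.

**Definition 2** *Fix integers $k\ge2$ and $\delta\ge1$. Starting from $T$, each piece $K$ other than a singleton is cut into parts as follows. Subtrees have rank $0$, and a run that is a part of $K$ has rank one more than $K$.*

- *A run of rank $\delta$ is called final. Its parts are its spine clusters, as singletons, and the sets $T_u$ that hang from its spine.*
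- *In any other piece, mark a spine cluster $v$ if $\lfloor kn_v/|K|\rfloor>\lfloor kn_w/|K|\rfloor$ for every child $w$ that is on the spine or is a hole. The parts are the marked clusters, as singletons, and the connected components of the rest of $K$.*

The marking rule is adapted from the critical vertices of Gazit, Miller and Teng [8].

The *runs of* a subtree piece $U$ are the runs obtained by repeatedly cutting $U$ and its runs. The *atoms* of $U$ are the subtrees and singletons that are parts of $U$ or of its runs. They partition $U$.

Let $\mathcal L$ consist of all subtree pieces and all non-final runs. We call these *members*, and regard $\mathcal L$ as a tree under inclusion, with root $T$ at depth $0$. Let $\Psi=\sum_{K\in\mathcal L}|K|$.

**Lemma 1** *Every part is a singleton, a subtree or a run. Moreover:*

(a) *A member $K$ has at most $6k$ parts, and each part that is a run has fewer than $|K|/k$ clusters.*

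(b) *Each atom of $U$ is either a single spine cluster of $U$, or a set $T_u$ with $p(u)$ on the spine of $U$ and $n_u<|U|/k$.*

(c) *A member lying $a$ generations below $K$ in $\mathcal L$ has at most $|K|k^{-\lfloor a/2\rfloor}$ clusters. Pieces are nested to depth $O(1+\log_k n)$.*

**Lemma 2** *We have $\Phi_k(T,\delta)/8\le\Psi\le2\,\Phi_k(T,\delta)$.*

Hence it suffices to show that each member costs about one pass over its clusters, and that these passes cannot be avoided.

### Reversing a run

Along the spine of a run, each inward message is a linear function of the one below it. These maps may be singular, but they can still be undone by looking far enough back. The idea is a linear-algebraic version of the way Hopcroft and Ullman [11] simulate a finite automaton backwards.

**Lemma 3** *Let $a_t=M_ta_{t-1}$ for $t=1,\dots,m$, where all vectors have at most $d$ entries. Given $a_0$, one can generate $a_m,\dots,a_0$ in this order with $O(d^2)$ registers. Each matrix is fetched at most $d+2$ times, with $O(d^3)$ operations per fetch. Only $a_0$ and the current vector are retained from one step to the next.*

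### Method C for circuit differentiation

Take $\delta=d$. To *process* a piece, we are given $\beta$ at its top and $\alpha$ at its holes. We emit the outputs of all its clusters and return $\beta$ at its holes. Method C processes $T$ with $\beta=1$, using the following rules.

- *Singleton:* Apply the local formulas of Section 2.
- *Member:* Make one inward pass over the piece, saving $\alpha$ at the top of each part. Then process the parts from the top down.
- *Final run:* Let $v_0$ be the hole and $v_1,\dots,v_m$ the spine, listed upward. Let $M_t$ be the matrix that takes $\alpha_{v_{t-1}}$ to $\alpha_{v_t}$. It is fetched by an inward pass over the subtree hanging from $v_t$, if there is one, and a visit to $v_t$. For $t=m,\dots,1$, obtain $\alpha_{v_{t-1}}$ by Lemma 3, recompute the inward message of the hanging subtree, process $\{v_t\}$, and then process the hanging subtree.

The pieces can be recognized by comparing subtree sizes. Given read-only access to $T$ and these sizes, the method needs only a constant number of pointers for each stored message.

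## 6 Networks that are hard to differentiate

The hard network places an input bit in each cluster. Each marginal then reports a weighted sum of the parities of the members that contain its cluster. For $K\in\mathcal L$, let $w_K=\frac23\,3^{-\mathrm{depth}(K)}$.

**Lemma 4** *For all $T$, $k$ and $\delta$, there is a belief network with a jointree of shape $T$, separators of size at most $8(\delta+1)$, and clusters of size $O(\delta^2)$, with the following property. Cluster $v$ holds the tables of a binary root variable $X_v$ and of a binary variable $Y_v$, and for every instantiation $\mathbf x$ of the variables $X_j$,*

$$Pr(Y_v=1\mid\mathbf x)=\sum_{K\in\mathcal L,\ v\in K}w_K\Big(\bigoplus_{j\in K}x_j\Big).\tag{2}$$

Intuitively, the first output from a member requires that member to have been read. An algorithm can read it well in advance, but it can remember only a few such members at a time. The next lemma turns this into a count.

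Consider a sequence of events containing $N$ visits and one emission for each cluster. Let $t(K)$ be the time of the first emission for a cluster of $K$. A member $L$ with parent $L^+$ in $\mathcal L$ is *late* if $t(L)>t(L^+)$. Let $E(s,t)$ be the space of vectors, indexed by clusters, that are supported on the clusters visited between times $s$ and $t$.

**Lemma 5** *Suppose that, over some field, each late member $L$ has a vector $z_L$ that is nonzero at every coordinate in $L$ and zero outside $L^+$. Suppose also that each emission time $s$ has a subspace $W_s$ of dimension at most $k$ such that*

$$z_L\in W_s+E(s,t(L))\qquad\text{for every late }L\text{ with }t(L^+)\ge s.$$

*Then $N\ge\Psi/10-n$.*

For Theorem 2, the space $W_s$ is spanned by the gradients of the registers, as in Abelson's bounds on information transfer [1]. For Theorem 3, it comes from a union bound over memory states, in the manner of Borodin and Cook [5] and Abrahamson [2]. The triangular argument inside Lemma 5 is related to minimal rank completion [19]. What the lemma adds is that the visits forced at different scales of the tree are distinct, so that their numbers can be summed.

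## 7 A new perspective on the cost of derivatives

The differential semantics says that the derivatives of a jointree cost no more time than its value, up to a constant factor. Our results say exactly when this survives a limit on memory. In the range of Corollary 1, the worst-case ratio between the two numbers of visits is $\Theta(\Phi_S(T,d)/n)$. Jointrees with the same number of clusters and the same separator sizes can therefore differ by a factor of order $\log_S n$ because of their shapes alone.

Some limits should be stated. The lower bounds require $d\ge16$. They count visits, and we do not claim that the term $nd^4$ in Theorem 1 is optimal. Theorem 1 assumes exact arithmetic, and we make no claim about the numerical stability of Lemma 3.

In particular, we have not matched Theorem 3 by a finite-precision algorithm for every shape. It is matched for complete trees with tables of bounded size and entries of $O(\log n)$ bits. If we take $\delta>\log_k n$, no run is final. Method C then makes $O(n+n\log_k n)$ visits and only adds and multiplies nonnegative numbers. Each term undergoes $O(n)$ roundings, so floating-point numbers of $O(\log n)$ bits suffice. Choosing $k=\Theta(\sqrt B)$ meets Theorem 3 once $B$ exceeds a constant times $\log^4 n$. The finite-precision tradeoff for general shapes remains open.

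## A Proofs of Theorems

### Proof of Lemma 1

Let $K$ be a member, let $h=|K|/k$, and let $q_v=\lfloor n_v/h\rfloor$. An unmarked spine cluster $v$ has a child $w$, on the spine or a hole, with $q_w=q_v$. Thus $n_v-n_w<h$, and the other child of $v$, if any, has fewer than $h$ clusters in its subtree. That child is off the spine, whether $K$ is a subtree or a run.

The unmarked spine clusters therefore form downward paths on which $q$ is constant. Each ends just above a marked cluster or a hole $w$ with the same value of $q$. The component of such a path with top $u$ is $T_u\setminus T_w$, and it has $n_u-n_w<h$ clusters. Every other component is a set $T_u$ hanging from a marked cluster.

If $K$ is a run, $q$ increases by exactly $k$ from the hole to the top, so at most $k$ clusters are marked. If $K$ is a subtree, we claim that for each spine cluster $v$, the set $T_v$ has at most $2q_v-1$ marked clusters. We argue by induction:

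- With no spine child, the count is $1\le2q_v-1$.
- With one spine child $w$, the cluster $v$ is marked only if $q_v>q_w$.
- With two spine children, $q_v\ge q_w+q_{w'}$, and the count is at most $(2q_w-1)+(2q_{w'}-1)+1$.

So at most $2k-1$ clusters are marked. Each component starts at the top of $K$ or at a child of a marked cluster. There are thus at most $3(2k-1)+1\le6k$ parts, which proves (a).

The spine of every run of $U$ lies in the spine of $U$. By the first paragraph, the sets that hang from it are off the spine of $U$. This proves (b).

By (a) and (b), every non-singleton piece strictly inside a subtree piece is smaller than it by a factor of at least $k$. The same holds for a run inside a run from which it was cut. In a chain of three non-singleton pieces, each a part of the preceding one or its child in $\mathcal L$, one of these two cases must occur. This proves (c). $\square$

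### Proof of Lemma 2

Write $\Phi=\Phi_k(T,\delta)$, and use $\delta$ in place of $d$ in the definition of $\gamma$. For an atom $A$ of $U$, let $g(A)$ count the members that contain $A$ among $U$ and its runs. Then $1\le g(A)\le\delta$, and

$$\Psi=\sum_U\sum_{A\text{ atom of }U}g(A)\,|A|.$$

Fix a cluster $j$, and list the subtree sizes from the root down to $j$, followed by $1$. Let $\Phi(j)$ be $1$ plus the sum of $\gamma$ over consecutive pairs in this list, so that $\Phi=\sum_j\Phi(j)$.

Let $T=U_0\supset\dots\supset U_m$ be the subtree pieces containing $j$, and let $U_{m+1}=\{j\}$. Each $U_{i+1}$ is an atom of $U_i$. Let $\Gamma_i=\gamma(|U_i|,|U_{i+1}|)$, and let $\Delta_i$ be the contribution to $\Phi(j)$ of the steps from $|U_i|$ to $|U_{i+1}|$. Then

$$\Gamma_i\le\Delta_i\le1+\Gamma_i.\tag{3}$$

The first inequality holds because $\gamma$ is subadditive. For the second, the steps within the spine of $U_i$ contribute at most $1$. By Lemma 1(b), at most one nonzero step remains, and it contributes at most $\Gamma_i$.

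*Part 1: the upper bound.* Each successive run shrinks by a factor $k$, so $g(U_{i+1})\le1+\Gamma_i$. For $i<m$, Lemma 1(b) gives $\Gamma_i\ge1$. By (3), the number of members containing $j$ is at most $1+2\sum_i\Gamma_i\le2\Phi(j)$. Summing over $j$ gives $\Psi\le2\Phi$.

*Part 2: the lower bound.* By (3),

$$\Phi\le n+\sum_U\sum_A|A|\big(1+\gamma(|U|,|A|)\big).$$

Fix $U$. If $g(A)=\delta$, then $\gamma(|U|,|A|)\le g(A)$. If $g(A)=g<\delta$, then $A$ is a part of a member of rank $g-1$, and by Lemma 1(a) there are at most $(6k)^g$ such atoms. We have $\log_k(12k)<5$, and $\log_k z\le z$ for all $z>0$. Hence

$$|A|\log_k\frac{|U|}{|A|}=|A|\,g\log_k(12k)+|A|\log_k\frac{|U|}{(12k)^g|A|}\le5g|A|+\frac{|U|}{(12k)^g}.$$

Summed over all these atoms, the last term contributes at most $|U|\sum_{g\ge1}2^{-g}=|U|$. The inner sum for $U$ is therefore at most $7\sum_Ag(A)|A|$. Since $n\le\Psi$, we get $\Phi\le8\Psi$. $\square$

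### Proof of Lemma 3

Compute $a_m$ by a forward pass. To obtain $a_{t-1}$ from $a_t$, fetch $M_t$, set $s=t-1$, and let $G$ be the identity matrix. While $s>0$ and $\operatorname{rank}(M_tG)<\operatorname{rank}G$, fetch $M_s$, replace $G$ by $GM_s$, and decrease $s$ by one. Throughout, we have $G=M_{t-1}\cdots M_{s+1}$ and $a_{t-1}=Ga_s$.

If the loop ends with $s=0$, return $Ga_0$. Otherwise $M_tG$ and $G$ have the same rank, and hence the same kernel. Solve $M_tGz=a_t$ and return $Gz$. The vector $a_s$ is a solution, and any other solution differs from it by an element of this kernel. So $Gz=a_{t-1}$.

Let $\rho(s,t)$ be the rank of $M_t\cdots M_{s+1}$, where $\rho(s,s)\le d$ is the dimension of $a_s$. The loop at step $t$ fetches $M_s$ only if $\rho(s,t)<\rho(s,t-1)$. For fixed $s$, the rank is nonincreasing in $t$, so this happens at most $d$ times. The matrix is also fetched once in the forward pass and once at its own step. Gaussian elimination gives the bounds on operations and registers. $\square$

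### Proof of Theorem 1

Correctness follows by induction on pieces. The holes of a part are tops of other parts or holes of the enclosing piece, so their inward messages are available. The outward message at the top of a part is either given or returned by the part above it. Each cluster is processed exactly once as a singleton, and there Equation (1) gives its derivatives.

*Visits.* The inward passes over members take $O(\Psi)$ visits, and singletons take $O(n)$. By Lemma 3, a final run $R$ takes $O(d|R|)$ visits, apart from its recursive calls. A final run of $U$ is contained in $\delta=d$ members among $U$ and its runs, and the final runs of $U$ are disjoint. Hence $\sum_Rd|R|\le\Psi$. By Lemma 2, the total is $O(\Phi_k(T,d))$.

*Operations.* Each visit costs $O(\tau)$ operations, apart from the matrix work of Lemma 3. Each cluster is on the spine of at most one final run, so the matrix work totals $O(nd^4)$.

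*Registers.* Perform each inward pass depth first, entering the larger child first, as in [17]. A message then waits only while a subtree of at most half the size is evaluated, so a pass needs $O(d\log n)$ registers. Each active member retains $O(k)$ messages, and each active final run retains $O(1)$. By Lemma 1(c), these occupy $O(dk\log n)$ registers in all. The $O(d^2)$ workspace of Lemma 3 is released before any recursive call. $\square$

### Proof of Lemma 4

*Part 1: the distribution.* Each subtree piece $U$ independently draws $\ell_U\in\{0,\dots,\delta\}$, with $Pr(\ell_U\ge\ell)=3^{-\ell}$. Among $U$ and its non-final runs, those of rank $\ell_U$ are *selected*. Let $K_v$ be the largest selected member containing $v$. Let $Y_v$ be the parity of the bits $X_j$ over $K_v$, or $0$ if there is no such member.

Suppose that $v\in K$, where $K$ is $U$ or a non-final run of $U$, and let $\ell$ be the rank of $K$. For each subtree piece $U'\supsetneq U$, let $g'$ count the members containing $K$ among $U'$ and its runs. These members have ranks $0,\dots,g'-1$. Hence $K_v=K$ exactly when $\ell_U=\ell$ and $\ell_{U'}\ge g'$ for every such $U'$. This has probability $\frac23\,3^{-\ell-\sum g'}=w_K$, which proves (2).

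*Part 2: the network.* Let $U(v)$ be the smallest subtree piece containing $v$. We introduce three more variables for each cluster:

- $I_v$ is $0$ if a selected member contains $U(v)$, and is $\ell_{U(v)}$ otherwise.
- $P_v$ is the parity of the bits in $T_v$.
- $Q_v$ is the parity of the bits in $K_v\cap T_v$ if $K_v$ is a run of $U(v)$, and is $0$ otherwise.

Every member containing $v$ either contains $U(v)$ or is a run of $U(v)$. Hence $I_v$ determines whether $K_v$ is such a run, and which one. For each child $w$ of $v$, it also determines whether a selected member contains both $v$ and $w$. The variables can now be generated locally, with $p=p(v)$ and with the obvious omissions at the root.

- If $v$ is not the top of $U(v)$, then $I_v=I_p$. Otherwise, $I_v=0$ if a selected member contains both $p$ and $v$, and $I_v$ is the fresh draw $\ell_{U(v)}$ if not.
- $P_v$ is the parity of $X_v$ and the bits $P_w$ of the children.
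- If $K_v$ is a run $R$ of $U(v)$, then $Q_v$ is the parity of $X_v$ and one bit for each child $w$. That bit is $Q_w$ if $w$ is on the spine of $R$, is $0$ if $w$ is the hole of $R$, and is $P_w$ otherwise. In all other cases $Q_v=0$.
- If a selected member contains both $p$ and $v$, then $Y_v=Y_p$. Otherwise $K_v$, if it exists, has top $v$. Then $Y_v=P_v$ if $K_v$ is a subtree, and $Y_v=Q_v$ if it is a run. If $K_v$ does not exist, $Y_v=0$. The applicable case is determined by $I_p$ and $I_v$.

These dependencies are acyclic. The variables can be ordered with the $X$'s first, then the $I$'s downward, then the $P$'s and $Q$'s upward, and finally the $Y$'s downward. So they define a belief network.

Let cluster $v$ contain $X_v,I_v,P_v,Q_v,Y_v$, together with $I_p,Y_p$ and the variables $P_w,Q_w$ of its children. Assign to it the tables of the first five. It contains their families, and the clusters containing any one variable are connected. The separator above $v$ is $\{I_p,Y_p,P_v,Q_v\}$, which has size $8(\delta+1)$. The cluster has size $O(\delta^2)$. $\square$

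### Proof of Lemma 5

For a member $K$, let $\Psi(K)$ be the total size of the members contained in $K$, including $K$ itself. Let $r(K)$ count the visits to clusters of $K$ after time $t(K)$. We prove by induction that

$$|K|+r(K)\ge\Psi(K)/10.\tag{4}$$

The lemma is the case $K=T$.

Fix $K$, and let $s=t(K)$. Every member inside $K$ has its first emission at time $s$ or later. Call a late member $L$ with $L^+\subseteq K$ *stale* if some cluster of $L$ is not visited between $s$ and $t(L)$.

*Part 1: there are few stale members.* Let $L_1,\dots,L_m$ be stale members with pairwise disjoint parents, ordered so that $t(L_1)<\dots<t(L_m)$. Choose a cluster $j_a\in L_a$ that is not visited between $s$ and $t(L_a)$. Choose $u_a\in W_s$ with $u_a-z_{L_a}\in E(s,t(L_a))$.

For $b\ge a$, the cluster $j_b$ is not visited between $s$ and $t(L_a)$, so $u_a(j_b)=z_{L_a}(j_b)$. This is nonzero for $b=a$. It is zero for $b>a$, because then $j_b\notin L_a^+$. The vectors $u_a$ are therefore independent, and $m\le k$.

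*Part 2: the recursion.* Let $\mathcal G$ consist of $K$ and of all members inside $K$ that contain the parent of a stale member. By Part 1, $\mathcal G$ has at most $k$ members in each generation below $K$. Generations $0$ to $3$ have total size at most $4|K|$. By Lemma 1(c), the later generations of $\mathcal G$ have total size at most

$$2\sum_{b\ge2}k\cdot k^{-b}|K|\le2|K|.$$

Let $\mathcal F$ consist of the maximal late members $L$ with $L^+\subseteq K$ and $L^+\notin\mathcal G$. They are pairwise disjoint, and none is stale.

Consider a member inside $K$ that is neither in $\mathcal G$ nor contained in a member of $\mathcal F$. It is reached from a maximal member $H\subseteq K$ outside $\mathcal G$ by a chain of children that are not late. Each member has at most one child that is not late, so there is only one such chain from $H$. By Lemma 1(c), its total size is at most $2|H|\sum_{b\ge0}k^{-b}\le4|H|$. Since the members $H$ are disjoint,

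$$\Psi(K)\le10|K|+\sum_{L\in\mathcal F}\Psi(L).$$

For each $L\in\mathcal F$, every cluster of $L$ is visited between $s$ and $t(L)$. A further $r(L)$ visits to $L$ occur after $t(L)$. Hence $r(K)\ge\sum_{L\in\mathcal F}(|L|+r(L))$, and (4) follows from the induction hypothesis. $\square$

### Proof of Theorem 2

Use Lemma 4 with $k=S+1$ and $\delta=\lfloor d/8\rfloor-1$. Then $\delta\ge1$ and $8(\delta+1)\le d\le23\delta$.

Let the free parameters be $x_v=Pr(X_v=1)$, restricted to $(0,\frac12)$, and enter no evidence. Let $\lambda_{y_v}$ be the indicator of $Y_v=1$. By (2), the required outputs are

$$F_v(x)=\sum_{K\ni v}w_K\frac{1-b_K}{2},\qquad b_K=\prod_{j\in K}(1-2x_j)>0.$$

Their derivatives are

$$\frac{\partial F_v}{\partial x_j}=\frac1{1-2x_j}\sum_{K\ni v,j}w_Kb_K>0.\tag{5}$$

*Part 1: fixing the execution.* The algorithm has countably many finite execution paths. For each path, the inputs on which all of its operations are defined form an open set, and the register contents are analytic there. Some path is followed by a set of inputs of positive measure within one connected component of this open set.

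An analytic function that vanishes on a set of positive measure vanishes on the whole component. The zero outcomes of the tests on this path thus hold throughout the component, and the other outcomes are open conditions. So the path is followed on a nonempty open set. Fix a point $x$ in that set, and take all gradients at $x$. Let $N$ be the number of visits on the path. By (5), every cluster is visited, so $N\ge n$.

*Part 2: applying Lemma 5.* Let $W_s$ be spanned by the gradients of the registers at time $s$ and by the unit vector of the cluster readable at that time. Its dimension is at most $S+1=k$. By the chain rule, the gradient of an output emitted at time $t\ge s$ lies in $W_s+E(s,t)$.

For a late member $L$, let $v$ and $v'$ be the clusters whose outputs are emitted at times $t(L)$ and $t(L^+)$. Then $v\in L$ and $v'\in L^+\setminus L$. Put $z_L=\nabla F_v-\nabla F_{v'}$. If $t(L^+)\ge s$, then $z_L\in W_s+E(s,t(L))$.

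The members containing $L^+$ contribute equally to the two gradients. All other members containing $v$ or $v'$ lie inside $L^+$, so $z_L$ vanishes outside $L^+$. For $j\in L$, a member containing both $v'$ and $j$ must contain $L^+$. By (5), $z_L(j)$ is then a sum of positive terms, one of which comes from $L$.

Lemma 5 gives $N\ge\Psi/10-n$. Together with $N\ge n$ and Lemma 2, this gives

$$N\ge\Psi/20\ge\Phi_{S+1}(T,\delta)/160=\Omega(\Phi_S(T,d)).\qquad\square$$

### Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $k=\lfloor\sqrt{S/c}\rfloor\ge2$. It uses $O(S/c)$ registers, which is at most $S$ when $c$ is large enough. Since $\log S=O(\log k)$, we have $\Phi_k=O(\Phi_S)$. $\square$

### Proof of Theorem 3

Use Lemma 4 with $k=5B\ge10$ and $\delta=\lfloor d/8\rfloor-1$. Give each $X_v$ a uniform prior, and let the evidence be an instantiation $\mathbf x$ of these variables. Let $N$ be the worst-case number of visits. We may assume $N\le n^2$, since $\Phi_B(T,d)\le n^2$. By averaging, fix the random string so that the algorithm succeeds on at least $2/3$ of all $\mathbf x$.

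*Part 1: outputs reveal parities.* Suppose that $m$ members contain $v$. By Lemma 1(c), $m<2\log_kn+2$, so $3^m<9n$. Two different assignments of parities to these members give values of (2) that differ by more than $3^{-m}>1/(9n)$.

We may therefore decode each emitted number to the nearest such value, and regard the emission as a list of *claims*, one for the parity of each member containing $v$. On a successful execution, all claims are true. In particular, the algorithm claims the parity of all $n$ bits. With fewer than $n$ visits, this claim would be true for at most half of all $\mathbf x$. Hence $N\ge n$.

*Part 2: few parities can be remembered.* Work over the field with two elements. Fix an event number $s$ and a memory state, and run the algorithm from that state, starting with event $s$, on a uniformly random $\mathbf x$. Regard each visit as a query to one coordinate of $\mathbf x$. Regard each claim about $K$ as a query to the linear form given by its indicator vector $\mathbf 1_K$, whose answer the algorithm ignores.

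Call a claim a *guess* if its form is outside the span of the earlier queries in this run. Given the answers to those queries, the claimed value is fixed, while the true value is a fair bit. So the probability that the run makes at least $k$ guesses, and that its first $k$ guesses are true, is at most $2^{-k}$.

There are at most $(N+n)2^B\le2^{3B+1}$ choices of event number and state. By a union bound, the probability that this happens for any of them is at most $2^{1-2B}\le1/8$. Since $2/3>1/8$, there is an $\mathbf x$ on which the algorithm succeeds and on which every suffix of its execution contains fewer than $k$ guesses, counted from the start of that suffix.

*Part 3: applying Lemma 5.* On this execution, let $W_s$ be the span of the forms guessed in the suffix that starts with event $s$. Its dimension is less than $k$. By induction over the claims in this suffix, every form claimed at time $t\ge s$ lies in $W_s+E(s,t)$.

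The parity of $L$ is claimed at time $t(L)$, so Lemma 5 applies with $z_L=\mathbf 1_L$. Together with $N\ge n$ and Lemma 2, it gives

$$N\ge\Phi_{5B}(T,\delta)/160=\Omega(\Phi_B(T,d)).\qquad\square$$
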